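# On the existence of efficient priors for Bayes-UCB in dominated bandit models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the frequentist efficiency of Bayes-UCB needs no parametric structure. Take any dominated family of reward laws on which the mean is weakly lower semicontinuous, as it always is for nonnegative rewards. Every prior on this family has an arbitrarily small perturbation under which Bayes-UCB, at every instance, draws each suboptimal arm at most $(1/\Gamma+o(1))\log n$ times on average, where $\Gamma$ is an optimal testing exponent. Wherever $\Gamma$ is continuous in the best mean, no uniformly consistent strategy does better, and in closed models the constant is that of Burnetas and Katehakis. For rewards in $[0,1]$, the same prior gives worst-case regret $O(\sqrt{Kn\log n})$. We also prove a complete class theorem for nonnegative rewards whose means fill an interval. If any strategy attains a finite Burnetas–Katehakis bound, then Bayes-UCB with a suitable prior attains it up to an arbitrarily small shift of the best mean. Under a uniformity condition on that strategy, no shift is needed at continuity points. Finally, we exhibit a model where Bayes-UCB attains the bound and Thompson sampling misses it for every prior.

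## 1 Bayesian algorithms in a general bandit model

A bandit model is a set $\mathcal M$ of probability laws $\nu$ on $\mathbb R$ with finite means $\mu(\nu)$. An instance consists of $K$ independent arms, which deliver i.i.d. rewards with laws $\nu_1,\dots,\nu_K\in\mathcal M$. Write $\mu^*=\max_j\mu(\nu_j)$ and $\Delta_j=\mu^*-\mu(\nu_j)$, and let $N_j(n)$ be the number of draws of arm $j$ in $n$ rounds. The regret is $R_n=\sum_j\Delta_j\mathbb E[N_j(n)]$. Strategies may be randomized and may know $n$.

A strategy is *consistent* if $R_n=o(n^a)$ for all $a>0$ at every instance. Extending Lai and Robbins [10], Burnetas and Katehakis [1] showed that every suboptimal arm then satisfies

$$\liminf_{n\to\infty}\frac{\mathbb E[N_j(n)]}{\log n}\ge\frac1{K_{\inf}(\nu_j,\mu^*)},\qquad K_{\inf}(\nu,x)=\inf\{KL(\nu,\theta):\theta\in\mathcal M,\ \mu(\theta)>x\}.\tag{1}$$

Here $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. A strategy *attains* (1) if the corresponding $\limsup$ is at most the right-hand side.

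**The Bayesian algorithm.** Throughout, $\mathcal M$ is *dominated*: its members have densities $f_\nu$ with respect to one $\sigma$-finite measure $\xi$. It is then separable in total variation. We use this topology, its Borel sets, and a jointly measurable version of $f_\nu(y)$. For a finite measure $Q$ on $\mathcal M$, let

$$m_Q^s(A)=\int_A\prod_{u=1}^sf_\theta(Y_u)\,Q(d\theta).$$

Given a prior $\pi$ and $s\ge0$ rewards from one arm, the posterior and its upper quantile are

$$\pi^s(A)=\frac{m_\pi^s(A)}{m_\pi^s(\mathcal M)},\qquad q^s(\delta)=\min\{x:\pi^s(\mu>x)\le\delta\}.$$

Bayes-UCB is due to Kaufmann, Cappé and Garivier [8]. Each arm has prior $\pi$. At round $t\le n$, with $n\ge3$, the algorithm draws an arm with the largest current quantile at level

$$\delta_t=\frac1{t(\log n)^c},\qquad c\ge5.$$

Ties are broken arbitrarily. Our proofs apply equally to the horizon-free level $1/(t\log^c(t+2))$. Besides domination, our basic assumption is:

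**(H)** If $\theta_m\in\mathcal M$ converges weakly to $\nu\in\mathcal M$, then $\liminf\mu(\theta_m)\ge\mu(\nu)$.

It holds automatically when the rewards are nonnegative.

**Bayes-UCB: a parametric coincidence or a general principle?** In [8], Bayes-UCB is shown to attain (1) for Bernoulli rewards by comparing Beta quantiles with the KL-UCB index. Kaufmann [7] treats a slight variant in one-parameter exponential families. Optimality results for Thompson sampling [16] also concern particular families [6, 9, 13], and [6] shows that they depend on the prior. In large models, a prior with full support may even have an inconsistent posterior [4].

On the frequentist side, Ramdas [12] recently characterized the models in which (1) is attainable, and showed that it sometimes is not. His strategy combines forced exploration with pairwise tests. This leaves open whether anything is lost by placing a prior on the model and following its quantiles.

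We show that, to first order and under the conditions stated below, nothing is lost.

- Under (H), a small perturbation of any prior achieves, at every instance, a constant given by an optimal testing exponent $\Gamma$ (Theorem 1).
- At continuity points of $\Gamma$, no uniformly consistent strategy improves on this constant (Theorem 2). This includes models where (1) is not attainable.
- When the means fill an interval, Bayes-UCB also matches any strategy that attains (1) with finite constants. The match is exact at continuity points under a uniformity condition. For nonnegative rewards, it holds up to a small shift of $\mu^*$ without that condition (Corollary 2).
- Quantiles cannot be replaced by posterior samples (Theorem 4).

The closest result in spirit is Ryabko's theorem [14] that Bayesian mixtures are asymptotically sufficient for sequential prediction over a finite alphabet. That theorem controls an average log-loss. A bandit algorithm needs tail bounds in both directions: the posterior must very rarely discard a true hypothesis, and it must discard a false one at the best exponential rate.

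## 2 Choosing the prior in a general model: a variational lemma

Since Schwartz [15], posterior bounds have usually been derived from tests together with a lower bound on the prior mass of Kullback–Leibler neighbourhoods. A general model offers no such lower bound at all of its points. We use instead Wald's idea of a least favourable prior [17], with Ekeland's principle taking the place of compactness.

**From tests to a prior.** A *problem* consists of a sample size $s\ge0$, Borel sets $A,B\subset\mathcal M$ (possibly overlapping), weights $\alpha,\beta>0$, and a Borel test $\varphi:\mathbb R^s\to[0,1]$. The value of $\varphi$ is the probability of rejecting $B$ in favour of $A$. The risks at $\nu$ of the test and of the posterior are

$$r(\nu)=\alpha\mathbf 1_A(\nu)\,\mathbb E_\nu[1-\varphi]+\beta\mathbf 1_B(\nu)\,\mathbb E_\nu[\varphi],$$

$$r^\pi(\nu)=\alpha\mathbf 1_A(\nu)\,\mathbb P_\nu\big(\alpha\pi^s(A)<\beta\pi^s(B)\big)+\beta\mathbf 1_B(\nu)\,\mathbb P_\nu\big(\beta\pi^s(B)<\alpha\pi^s(A)\big).$$

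A *group* is a countable family of problems, and its risk is $\sum_ir_i$. A prior *solves* the group if $\sum_ir_i^\pi(\nu)<\infty$ for every $\nu$. *Rescaling* a group means multiplying all its weights by one constant, which multiplies both sums by that constant.

**Lemma 1.** *Consider a group whose risk $r=\sum_ir_i$ is finite everywhere. Let $Q_0$ be a finite measure on $\mathcal M$ with $\int r\,dQ_0<\infty$ and with an atom at each point of a countable dense set. There is a countably supported measure $Q$, of mass at most $\int r\,dQ_0$, with the following properties. The prior $\pi\propto Q_0+Q$ has almost surely well-defined posteriors under every $\nu\in\mathcal M$, and*

$$\sum_ir_i^\pi(\nu)\le1+2r(\nu)\qquad\text{for every }\nu\in\mathcal M.$$

*Proof.* Let $\mathcal X$ be the set of countably supported nonnegative measures $Q$ with $\int(1+r)\,dQ<\infty$, equipped with the distance $d(Q,Q')=\int(1+r)\,d|Q-Q'|$. It is the positive cone of a weighted $\ell^1$ space, so it is complete. For a finite measure $P$, put

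$$\Phi_i(P)=\int\min\big\{\alpha_im_P^{s_i}(A_i),\ \beta_im_P^{s_i}(B_i)\big\}\,d\xi^{\otimes s_i}.$$

Since $\min\{U,V\}\le(1-\varphi_i)U+\varphi_iV$, we have $\Phi_i(P)\le\int r_i\,dP$. Both sides are Lipschitz in $P$ for total variation. Hence

$$G(Q)=\sum_i\Big[\int r_i\,d(Q_0+Q)-\Phi_i(Q_0+Q)\Big]$$

is a sum of nonnegative continuous functions on $\mathcal X$. It is therefore lower semicontinuous, and $0\le G(Q)\le\int r\,d(Q_0+Q)<\infty$.

Ekeland's principle [3] applies to any finite, nonnegative, lower semicontinuous function on a complete metric space. Started from the point $0$, it gives $Q\in\mathcal X$ such that

$$d(Q,0)\le G(0),\qquad G(Q')\ge G(Q)-d(Q,Q')\quad\text{for all }Q'\in\mathcal X.$$

The first inequality bounds the mass of $Q$. In the second, take $Q'=Q+h\delta_\nu$ with $h>0$, and write $P=Q_0+Q$. This gives

$$\sum_i\frac{\Phi_i(P+h\delta_\nu)-\Phi_i(P)}h\le1+2r(\nu).\tag{2}$$

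Let $U_i$ and $V_i$ be the two terms of the minimum in $\Phi_i(P)$, which are finite almost everywhere. Let $L_i$ be the density of $\nu^{\otimes s_i}$. The integrand of the $i$-th term of (2) is nonnegative. As $h\downarrow0$, it tends to $\alpha_i\mathbf 1_{A_i}(\nu)L_i$ on $\{U_i<V_i\}$, and to $\beta_i\mathbf 1_{B_i}(\nu)L_i$ on $\{V_i<U_i\}$. Fatou's lemma now gives the claim, provided we may divide by $m_P^s(\mathcal M)$.

This quantity is finite almost everywhere. The set where it vanishes is null under $\theta^{\otimes s}$ for every atom $\theta$ of $Q_0$. By density in total variation, it is null under every $\nu^{\otimes s}$. ∎

**The rate at which a hypothesis can be rejected.** A *bet of length $b$* against $B\subset\mathcal M$ is a Borel function $Z:\mathbb R^b\to(0,\infty)$ such that $\log Z$ is bounded and $\mathbb E_\theta[Z]\le1$ for all $\theta\in B$. Define

$$\Gamma(\nu,B)=\sup_{b\ge1}\ \sup_Z\ \frac1b\,\mathbb E_\nu[\log Z],\qquad\Gamma(\nu,x)=\Gamma(\nu,\{\mu>x\}).$$

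This is the optimal growth rate of Ram and Ramdas [11], who show that it is also the Stein exponent of $B$ against $\nu$. Related rates for sequential testing and bandit identification are studied in [2]. The function $\Gamma(\nu,\cdot)$ is nondecreasing, and $\Gamma(\nu,x\pm)$ denotes its one-sided limits.

We use the Donsker–Varadhan formula $KL(\nu,\theta)=\sup_g\{\int g\,d\nu-\log\int e^g\,d\theta\}$. The supremum is over bounded Borel functions, and continuous ones suffice on a compact metric space. The next lemma is essentially Theorem 4.1 of [11].

**Lemma 2.** *Let $\bar B$ be the weak closure of $B$ among the laws on $[-\infty,\infty]$. Then*

$$\inf_{\theta\in\bar B}KL(\nu,\theta)\le\Gamma(\nu,B)\le\inf_{\theta\in B}KL(\nu,\theta).$$

*Proof.* We may assume that $B$ is nonempty. The upper bound follows from the formula applied to $\nu^{\otimes b}$, $\theta^{\otimes b}$ and $g=\log Z$.

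Let $k$ be smaller than the left-hand side. For each $\theta\in\bar B$ there is a continuous $g$ with $\int g\,d\nu>k$ and $\int e^g\,d\theta<1$. The last condition is open in $\theta$, so finitely many functions $g_1,\dots,g_m$ serve for the whole compact set $\bar B$. Then $Z=\min_i\exp\sum_{u\le b}g_i(Y_u)$ is a bet against $B$. By the law of large numbers, $b^{-1}\mathbb E_\nu[\log Z]\to\min_i\int g_i\,d\nu>k$. ∎

By Pinsker's inequality, the left-hand side is positive when $\nu\notin\bar B$. Thus (H) implies

$$\Gamma(\nu,\{\mu\le x\})>0\qquad\text{whenever }x<\mu(\nu).\tag{3}$$

**Bounding the posterior.** Let $\mathfrak B$ be the family of sets $\{\mu>x\}$ and $\{\mu\le x\}$ with $x$ rational. Part (a) below is akin to the validity of the Bayes factors constructed in [5], but here one prior serves for all hypotheses and all sample sizes.

**Lemma 3.** *There are countably many groups, each with bounded risk, such that any prior solving them has the following properties for all $B\in\mathfrak B$ and $\nu\in\mathcal M$.*

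*(a) If $\nu\in B$, then $\mathbb P_\nu(\pi^s(B)<e^{-l})\le C(s+l)^{5/2}e^{-l}$ for all integers $s\ge0$ and $l\ge1$.*

*(b) If $0<k<\Gamma(\nu,B)$, then $\mathbb P_\nu(\pi^s(B)>e^{-ks})\le Ce^{-\gamma s}$ for all $s\ge0$.*

*The constants $C$ and $\gamma>0$ do not depend on $s$ or $l$.*

*Proof.* (a) For each $B$, form a group indexed by $(s,l)$, with

$$A=\mathcal M,\qquad\varphi=0,\qquad\alpha=(s+l)^{-5/2},\qquad\beta=\alpha e^l.$$

Its risk is $\sum_{m\ge1}m^{-3/2}$. If $\pi$ solves it and $\nu\in B$, then $\beta\,\mathbb P_\nu(\pi^s(B)<e^{-l})$ is bounded over $(s,l)$.

(b) It suffices to treat rational $k$. The set $\{\nu:\Gamma(\nu,B)>k\}$ is the union of the open sets $A=\{\nu:\mathbb E_\nu[\log Z]>bk'\}$, where $k'>k$ and $Z$ is a bet of some length $b$ against $B$. By separability, countably many of these sets have the same union. We form one group for each of them.

Let $k''=(k+k')/2$. Let $\varphi_s$ indicate that the product of the values of $Z$ on the first $\lfloor s/b\rfloor$ disjoint blocks is at least $e^{k''s}$. By Markov's inequality, $\mathbb E_\theta[\varphi_s]\le e^{-k''s}$ on $B$. By Hoeffding's inequality, $\mathbb E_\nu[1-\varphi_s]\le C'e^{-2\gamma s}$ uniformly on $A$, for some $C'$ and some $\gamma$ with $0<2\gamma\le k''-k$.

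Take $\alpha=e^{\gamma s}$ and $\beta=e^{(\gamma+k)s}$. The risk of the group is then at most $(C'+1)\sum_se^{-\gamma s}$. Finally, $\pi^s(B)>e^{-ks}$ implies $\alpha\pi^s(A)<\beta\pi^s(B)$. For $\nu\in A$, this event has probability $O(1/\alpha)$ when $\pi$ solves the group. ∎

## 3 An efficient Bayesian algorithm: Bayes-UCB with a corrected prior

**Bounding the quantile.** The two parts of Lemma 3 together make the quantile an upper confidence bound that holds for all sample sizes at once.

**Lemma 4.** *Assume (H), and let $\pi$ be as in Lemma 3. For every $\nu\in\mathcal M$ and every rational $x<\mu(\nu)$, there is a constant $C$ such that*

$$\mathbb P_\nu\big(\exists s:q^s(\delta)\le x\big)\le C\delta\log^{7/2}(1/\delta)\qquad\text{for }\delta\le e^{-3}.$$

*Proof.* Let $B=\{\mu>x\}$ and $l=\lfloor\log(1/\delta)\rfloor-1$, so that $e\delta\le e^{-l}\le e^2\delta$. The event $q^s(\delta)\le x$ implies $\pi^s(B)<e^{-l}$.

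By (3), Lemma 3(b) applies to the complement $B^c$ for some $k,\gamma>0$. For $s\ge1/k$, the event also implies $\pi^s(B^c)>1-e^{-1}>e^{-ks}$, so it has probability at most $Ce^{-\gamma s}$. Use this bound for $s\ge l(1/k+1/\gamma)$, and Lemma 3(a) for smaller $s$. The sum over $s$ is $O(l^{7/2}e^{-l})$. ∎

For bounded rewards, two further groups give constants that depend on neither the law nor the model.

**Lemma 5.** *Suppose that the rewards lie in $[0,1]$. There are two groups, with risks bounded by a universal constant, that have the following property. Assume that $\sum_ir_i^\pi\le L$ everywhere for both groups. Let $\eta=2^{-i}$ with $i\ge1$, and let $x\in\{0,\eta,\dots,1-\eta\}$. Then, with $C$ depending only on $L$:*

*(a) if $\mu(\nu)>x+\eta$ and $\delta\le e^{-3}$, then $\mathbb P_\nu(\exists s:q^s(\delta)\le x)\le C\eta^{-2}\delta\log^{7/2}(1/\delta)$;*

*(b) if $\mu(\nu)\le x$ and $\delta<1$, then $\sum_s\mathbb P_\nu(q^s(\delta)>x+\eta)\le C\eta^{-2}\log(1/(\delta\eta))$.*

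*Proof.* In both groups, $A=\{\mu\le x\}$ and $B=\{\mu>x+\eta\}$, and $\varphi=0$ when $s=0$. Write $\bar Y_s$ for the sample mean.

(a) The first group is indexed by $(i,x,l,s)$, with $l\ge i$ an integer. It has

$$\varphi=\mathbf 1\{\bar Y_s\le x+\eta/2-\sqrt{l/s}\},\qquad\alpha=\eta^2l^{-7/2},\qquad\beta=\alpha e^l.$$

Let $d_x=|\mu(\nu)-x-\eta/2|$, which lies in $[\eta/2,1]$ when $\nu\in A\cup B$. We apply Hoeffding's inequality in each case.

- If $\nu\in B$, then $\mathbb E_\nu[\varphi]\le e^{-2l-2sd_x^2}$. Hence $e^l\sum_s\mathbb E_\nu[\varphi]\le d_x^{-2}$.
- If $\nu\in A$, then $\mathbb E_\nu[1-\varphi]\le e^{-sd_x^2/2}$ for $s\ge4l/d_x^2$. Hence $\sum_s\mathbb E_\nu[1-\varphi]\le7l\,d_x^{-2}$.

The sum of $d_x^{-2}$ over the grid points with $d_x\ge\eta/2$ is at most $10\eta^{-2}$. The risk of the group is therefore at most $\sum_l\sum_{i\le l}70\,l^{-5/2}<\infty$.

Take $l$ as in the proof of Lemma 4. If $l<i$, then $\delta\eta^{-2}\ge e^{-1}$ and the claim is trivial. Otherwise, $q^s(\delta)\le x$ implies

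$$\pi^s(B)\le\delta<e^{-l}(1-\delta)\le e^{-l}\pi^s(A).$$

The probabilities of these events sum over $s$ to at most $L/\beta$, which proves (a).

(b) The second group is indexed by $(i,x,s)$. It has

$$\varphi=\mathbf 1\{\bar Y_s\le x+\eta/2\},\qquad\alpha=\eta^4e^{s\eta^2/8},\qquad\beta=\eta^4e^{s\eta^2/4}.$$

Both error probabilities are at most $e^{-s\eta^2/2}$. The risk is thus at most $\sum_i\eta^3\sum_se^{-s\eta^2/4}\le\sum_i5\eta=5$.

Let $s_0=\lceil8\eta^{-2}\log(1/(\delta\eta^6))\rceil$. For $s\ge s_0$, the event $q^s(\delta)>x+\eta$ implies $\pi^s(B)>\alpha/\beta$, so it has probability at most $L/\alpha$. The sum in (b) is therefore at most $s_0+9L$. ∎

**From quantiles to regret.** Let $\nu^*$ be the law of an optimal arm, and fix $x$. When arm $j$ is drawn, either the index of that optimal arm is at most $x$, or the index of arm $j$ exceeds $x$. Arm $j$ is drawn at most once at each of its sample sizes, and $\delta_t\ge\delta_n$. Hence

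$$\mathbb E[N_j(n)]\le\sum_{t=1}^n\mathbb P_{\nu^*}\big(\exists s:q^s(\delta_t)\le x\big)+\sum_{s\ge0}\mathbb P_{\nu_j}\big(q^s(\delta_n)>x\big).\tag{4}$$

Suppose that Lemma 4 applies and that $x<\mu^*$ is rational. For $t\ge5$ we have $\delta_t\le1/(t\log^5t)\le e^{-3}$, so the $t$-th term of the first sum is $O(1/(t\log^{3/2}t))$. The first sum is thus bounded uniformly in $n$.

In the second sum, for $k>0$ and $s\ge k^{-1}\log(1/\delta_n)$, the event implies $\pi^s(\mu>x)>e^{-ks}$. Since $\log(1/\delta_n)\sim\log n$, we obtain

$$\sum_s\mathbb P_{\nu_j}\big(\pi^s(\mu>x)>e^{-ks}\big)<\infty\quad\Longrightarrow\quad\limsup_{n\to\infty}\frac{\mathbb E[N_j(n)]}{\log n}\le\frac1k.\tag{5}$$

**Theorem 1.** *Let $\mathcal M$ be a dominated model satisfying (H), let $\pi_0$ be any prior on it, and let $0<\varepsilon<1$. There is a prior $\pi=(1-\varepsilon')\pi_0+\varepsilon'\pi_1$, with $\varepsilon'\le\varepsilon$ and $\pi_1$ countably supported in $\mathcal M$, such that Bayes-UCB satisfies*

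$$\limsup_{n\to\infty}\frac{\mathbb E[N_j(n)]}{\log n}\le\frac1{\Gamma(\nu_j,\mu^*-)}$$

*for every $c\ge5$, every $K$, every instance and every suboptimal arm $j$. If the rewards lie in $[0,1]$, then $\pi$ can be chosen so that, in addition, for all $n\ge3$,*

$$\mathbb E[N_j(n)]\le\frac{C\log n}{\Delta_j^2},\qquad R_n\le C\sqrt{Kn\log n},\tag{6}$$

*where $C$ depends only on $\varepsilon$ and $c$.*

*Proof.* Rescale the groups of Lemma 3 so that their total risk is at most $\varepsilon/8$. In the bounded case, add the two groups of Lemma 5, rescaled by a universal multiple of $\varepsilon$ so that their total risk is also at most $\varepsilon/8$.

Apply Lemma 1 to the union of these groups, with $Q_0=\pi_0+(\varepsilon/2)D$. Here $D$ is a probability carried by a countable dense set and charging each of its points. The total mass added to $\pi_0$ is at most $\varepsilon/2+(\varepsilon/4)(1+\varepsilon/2)\le\varepsilon$. So $\pi$ has the stated form, and it solves all the groups.

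Lemma 3(b) gives the premise of (5) for every rational $x<\mu^*$ and every $0<k<\Gamma(\nu_j,x)$. The first claim follows.

In the bounded case, $1+2r\le3$, so Lemma 5 applies with $L$ depending only on $\varepsilon$. Choose $\eta=2^{-i}\in(\Delta_j/6,\Delta_j/3]$, and let $x$ be the smallest multiple of $\eta$ with $x\ge\mu(\nu_j)$. Then $x+2\eta<\mu^*$. Apply (4) at the threshold $x+\eta$. By Lemma 5(a) at the grid point $x+\eta$, the first sum is $O(\eta^{-2})$. By Lemma 5(b) at $x$, the second is $O(\eta^{-2}\log(1/(\delta_n\eta)))$.

This proves the first bound in (6) when $\eta\ge1/n$. When $\eta<1/n$, it follows from $N_j(n)\le n$. The second bound follows by treating separately the arms with $\Delta_j\le\sqrt{K\log n/n}$. ∎

**A matching lower bound.** A strategy is *uniformly consistent* on $\mathcal M'\subset\mathcal M$ if the following holds for all $\Delta,a>0$. Its expected number of suboptimal draws is $o(n^a)$, uniformly over the instances from $\mathcal M'$ in which one mean exceeds all the others by at least $\Delta$. Any gap-dependent bound such as (6) implies this property.

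To turn a strategy into a test, we simulate it, as is done in [12]. Fix a horizon $n$ and the laws of all arms except $j$. A *run* plays the strategy for $n$ rounds. It simulates the other arms and feeds arm $j$ with fresh observations from a sequence $Y_1,Y_2,\dots$ If arm $j$ is drawn $N$ times, the run discards one more observation, so that it uses $N+1$ in all. When the observations are i.i.d., successive runs are i.i.d.

**Theorem 2.** *A strategy that is uniformly consistent on $\mathcal M$ satisfies, for every instance and every suboptimal arm $j$,*

$$\liminf_{n\to\infty}\frac{\mathbb E[N_j(n)]}{\log n}\ge\frac1{\Gamma(\nu_j,\mu^*+)}.$$

*Proof.* Fix $x>\mu^*$ and $a\in(0,1)$, and let $B=\{\mu>x\}$. For large $n$, Markov's inequality gives $\mathbb P_\theta(N\le n/2)\le n^{-a}$ for all $\theta\in B$. The payoff $V=(1+n^a\mathbf 1\{N\le n/2\})/2$ of a run then has mean at most one on $B$.

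Start new runs as long as fewer than $b$ observations have been used. The number $T$ of runs is a stopping time bounded by $b$, and the runs use between $b$ and $b+n$ observations. Let $W$ be the product of their payoffs, and let $Z$ be its average over the auxiliary randomness. By optional stopping, $Z$ is a bet of length $b+n$ against $B$.

Under $\nu_j$, Jensen's inequality and Wald's identity give

$$\mathbb E[\log Z]\ge\mathbb E[T]\,\mathbb E[\log V],\qquad\mathbb E[T]\,\mathbb E[N+1]\ge b.$$

Letting $b\to\infty$, and recalling that $\Gamma\ge0$, we get

$$\Gamma(\nu_j,x)\,\mathbb E[N+1]\ge\mathbb E[\log V]\ge a\log n\,\big(1-2\,\mathbb E[N]/n\big)-\log2.$$

Here $\mathbb E[N]=\mathbb E[N_j(n)]$. Along any subsequence on which this is $O(\log n)$, the right-hand side is $(a+o(1))\log n$. Let $a\uparrow1$ and $x\downarrow\mu^*$. ∎

For a given $\nu_j$, the constants of Theorems 1 and 2 agree for all but countably many values of $\mu^*$. In every dominated model on $[0,1]$, Bayes-UCB with the prior of Theorem 1 is therefore uniformly consistent, and it is optimal in that class at every continuity point.

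**The rate $\Gamma$ versus $K_{\inf}$.** Call $\mathcal M$ *closed* if it has the following property. Whenever $\theta_m\in\mathcal M$ converges weakly on $[-\infty,\infty]$ to a law $\theta$ with $KL(\nu,\theta)<\infty$ for some $\nu\in\mathcal M$, we have $\theta\in\mathcal M$ and $\mu(\theta_m)\to\mu(\theta)$. Every weakly closed family on $[0,1]$ is closed in this sense. So is the Gaussian family with unknown mean and variance.

A closed model satisfies (H), and Lemma 2 gives $K_{\inf}(\nu,x')\le\Gamma(\nu,x)\le K_{\inf}(\nu,x)$ for $x'<x$. Thus $\Gamma(\nu,x-)=K_{\inf}(\nu,x-)$, and Theorem 1 has the following consequence.

**Corollary 1.** *In a closed dominated model, Bayes-UCB with the prior of Theorem 1 attains (1) whenever $K_{\inf}(\nu_j,\cdot)$ is continuous at $\mu^*$.*

## 4 Matching a given strategy: a complete class theorem

In a model that is not closed, $\Gamma$ can be smaller than $K_{\inf}$ [11]. A strategy that is only pointwise consistent may then beat the constant $1/\Gamma$ [12]. Because Lemma 1 allows unbounded risks, Bayes-UCB can follow such a strategy too.

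Fix a two-armed strategy. For $\mu(\nu)<\mu(\rho)$, let

$$\Lambda(\nu,\rho)=\limsup_{n\to\infty}\frac{\mathbb E_{(\nu,\rho)}[N_1(n)]}{\log n}.$$

Let $\mathcal R\subset\mathcal M$ be a countable set of reference laws. We require $\mathcal M$ to be the union of an increasing sequence of sets $\mathcal M_m$ such that

$$\sup\big\{\mathbb E_{(\theta,\rho)}[N_2(n)]:\theta\in\mathcal M_m,\ \mu(\theta)>x\big\}=o(n^a)\tag{7}$$

for all $m$, all $\rho\in\mathcal R$, all $x>\mu(\rho)$ and all $a>0$.

**Theorem 3.** *Let $\mathcal M$ be a dominated model satisfying (H), and assume (7). There is a countably supported prior on $\mathcal M$ such that Bayes-UCB satisfies*

$$\limsup_{n\to\infty}\frac{\mathbb E[N_j(n)]}{\log n}\le\inf\big\{\Lambda(\nu_j,\rho):\rho\in\mathcal R,\ \mu(\nu_j)<\mu(\rho)<\mu^*\big\}$$

*for every $c\ge5$, every $K$, every instance and every suboptimal arm $j$.*

*Proof.* Fix $\rho\in\mathcal R$ and rationals $x>\mu(\rho)$, $k>0$ and $a\in(0,1)$. Put $B=\{\mu>x\}$. For $s\ge16$, let

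$$n_s=\lfloor s^{1/4}\rfloor,\qquad J=\Big\lceil\frac{ks}{a^3\log n_s}\Big\rceil.$$

Perform $J$ runs with horizon $n_s$, feeding arm 1 with the observations and simulating arm 2 from $\rho$. Consider the event that the runs use at most $s$ observations in total, and that at least $aJ$ of them have $N\le n_s/2$. It depends only on $Y_1,\dots,Y_s$ and the auxiliary randomness. Let $\varphi_s$ be its probability given $Y_1,\dots,Y_s$. Set $\varphi_s=0$ for $s<16$.

*Size.* By (7), $\mathbb P_\theta(N\le n_s/2)\le n_s^{-a}$ for large $s$, uniformly on $\mathcal M_m\cap B$. Since $J=o(s)$,

$$\mathbb E_\theta[\varphi_s]\le2^Jn_s^{-a^2J}\le e^{-ks/a+o(s)}.$$

Hence $\sum_se^{ks}\mathbb E_\theta[\varphi_s]$ is bounded on each set $\mathcal M_m\cap B$.

*Power.* Suppose that $\mu(\nu)<\mu(\rho)$ and $k\Lambda(\nu,\rho)<a^3$. For some $\kappa>0$ and all large $s$, the runs use at most $(1-\kappa)s$ observations on average. Each run uses between $1$ and $n_s+1$. By Hoeffding's inequality, for large $s$ they use more than $s$ with probability at most

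$$\exp\big(-2\kappa^2s^2/(Jn_s^2)\big)\le\exp(-2\kappa^2\sqrt s).$$

Moreover, $\mathbb P_\nu(N\le n_s/2)\to1$. For large $s$, the probability that fewer than $aJ$ runs have $N\le n_s/2$ is thus at most $\exp(-J(1-a)^2/2)$. Both bounds are summable in $s$. So $\nu$ belongs, for some integer $p$, to the closed set

$$A_p=\Big\{\theta:\sum_s\mathbb E_\theta[1-\varphi_s]\le p\Big\}.$$

*The prior.* For each $(\rho,x,k,a,p)$, form a group indexed by $s$, with sets $A_p$ and $B$, test $\varphi_s$, and weights $\alpha=1$ and $\beta=e^{ks}$. Its risk is bounded on each $\mathcal M_m$. Enumerate these groups together with those of Lemma 3. Rescale the $g$-th group so that its risk is at most $2^{-g}$ on $\mathcal M_g$. The total risk $r$ is then finite everywhere.

Choose $Q_0$ on a countable dense set, with positive masses small enough that $\int(1+r)\,dQ_0<\infty$. Lemma 1 provides a countably supported prior that solves all the groups. In particular,

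$$\sum_s\mathbb P_\nu\big(\pi^s(B)>e^{-ks}\big)<\infty\qquad\text{for }\nu\in A_p.$$

Given $\rho$ as in the statement, choose a rational $x\in(\mu(\rho),\mu^*)$. For any rational $k$ with $0<k<1/\Lambda(\nu_j,\rho)$, the power bound applies to $\nu_j$ once $a$ is close enough to one. Then (5) bounds the $\limsup$ by $1/k$, which proves the theorem. ∎

**Corollary 2.** *Let $\mathcal M$ be a dominated model satisfying (H), whose means form an interval. Suppose that some two-armed strategy attains (1), with a finite constant, at every instance.*

*(a) Suppose that this strategy is uniformly consistent on each set of an increasing sequence with union $\mathcal M$. Then, for some prior, Bayes-UCB satisfies $\limsup\mathbb E[N_j(n)]/\log n\le1/K_{\inf}(\nu_j,\mu^*-)$.*

*(b) Suppose instead that the rewards are nonnegative. Then, for every $\varepsilon>0$ and some prior, Bayes-UCB satisfies $\limsup\mathbb E[N_j(n)]/\log n\le1/K_{\inf}(\nu_j,\mu^*-\varepsilon)$.*

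*In each case, one prior serves for all $K$, all instances and all suboptimal arms.*

*Proof.* By assumption, $\Lambda(\nu,\rho)\le1/K_{\inf}(\nu,\mu(\rho))$.

(a) Take $\mathcal R$ with means dense in the interval. Each $\rho\in\mathcal R$ belongs to all but finitely many sets of the sequence, so (7) holds. Apply Theorem 3 and let $\mu(\rho)\uparrow\mu^*$.

(b) Let $\mathcal R$ contain one law for each attainable mean that is a multiple of $\varepsilon/2$. Let $\mathcal M_m$ be the set of $\theta$ such that $\mathbb E_{(\theta,\rho)}[N_2(n)]\le m\log n$ for all $n\ge2$ and all $\rho\in\mathcal R$ with $\mu(\rho)<\mu(\theta)$. Each $\theta$ has only finitely many such $\rho$, so these sets increase to $\mathcal M$, and (7) holds.

If $\Delta_j<\varepsilon$, the claimed bound is infinite. Otherwise, apply Theorem 3 with a reference mean in $(\mu^*-\varepsilon,\mu^*)$. ∎

## 5 Quantiles versus samples, and conclusions

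Thompson sampling takes one law from each posterior and plays the arm whose sampled law has the largest mean. We let it start by drawing each arm once. Write $\mathcal B(p)$ for the Bernoulli law and $\nu_\circ$ for the constant reward $1/2$, and consider

$$\mathcal M_\circ=\{\nu_\circ,\ \mathcal B(1/3)\}\cup\{\mathcal B(p):2/3\le p<1\}.$$

This model is dominated and closed. For $\mathcal B(p)\in\mathcal M_\circ$ and $p<x<1$,

$$K_{\inf}(\mathcal B(p),x)=KL\big(\mathcal B(p),\mathcal B(\max\{x,2/3\})\big),$$

while $K_{\inf}(\nu_\circ,x)=\infty$ for $x>1/2$. These functions are continuous in $x$. By Corollary 1, Bayes-UCB with a suitable prior attains (1) at every instance.

**Theorem 4.** *For every prior on $\mathcal M_\circ$ whose posteriors are defined under all laws of the model, Thompson sampling fails to attain (1) at some two-armed instance.*

*Proof.* Let arm 1 be Bernoulli and let arm 2 have law $\nu_\circ$. After the initial draws, arm 2 is identified. When arm 1 has $s$ observations, it is played with probability $p_s=\pi^s(\mu\ge2/3)$.

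If the prior does not charge $\mathcal B(1/3)$, the regret is linear for $\nu_1=\mathcal B(1/3)$. If it does not charge $\{\mu\ge2/3\}$, the regret is linear for $\nu_1=\mathcal B(2/3)$. Otherwise, put $\kappa=\pi(\mu\ge2/3)/\pi(\{\mathcal B(1/3)\})$ and take $\nu_1=\mathcal B(2/3)$. Attaining (1) would mean that $\mathbb E[N_2(n)]=o(\log n)$.

Let $W_s$ be the number of zeros minus the number of ones among the first $s$ rewards of arm 1. The likelihood ratio of $\mathcal B(1/3)$ to $\mathcal B(2/3)$ is $2^{W_s}$. When $W_s\ge0$, the likelihood is nonincreasing in $p$ on $[2/3,1)$, so

$$p_s/(1-p_s)\le\kappa2^{-W_s}.$$

For an integer $h\ge2$, let $\tau_h$ be the first $s$ with $W_s=h$. Under $\mathcal B(1/3)$, its mean is $3h$. A change of measure and Markov's inequality give

$$\mathbb P_{2/3}(\tau_h\le6h)=2^{-h}\,\mathbb P_{1/3}(\tau_h\le6h)\ge2^{-h-1}.$$

Continue the game indefinitely, and condition on a reward sequence with $\tau_h\le6h$. The $\tau_h$-th draw of arm 1 is followed by at least $2^h$ consecutive draws of arm 2 with probability at least $(1+\kappa2^{-h})^{-2^h}\ge e^{-\kappa}$. When this happens, $N_2(n)\ge2^h$ for all $n\ge2^h+6h$. Therefore

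$$\mathbb E[N_2(n)]\ge\sum_{h\ge2}2^{h-1}\,\mathbb P\big(N_2(n)\ge2^h\big)\ge\frac{e^{-\kappa}}4\big(\log_2n-O(1)\big).\qquad∎$$

The efficiency found in [8] thus extends, for a suitable prior, to all dominated models satisfying (H), in the sense of Theorems 1 and 2. The use of quantiles matters. A posterior probability of order $2^{-h}$ delays Thompson sampling for about $2^h$ rounds, and in $\mathcal M_\circ$ each scale $h$ adds a constant to its regret. The logarithmic factor in $\delta_t$ makes the corresponding costs summable for Bayes-UCB.

Three limitations remain. Our priors come from an existence argument, and we give no efficient way to compute them. The upper and lower bounds can differ where $\Gamma$ or $K_{\inf}$ jumps at $\mu^*$. Finally, we do not claim that the shift in Corollary 2(b) can be removed without a uniformity condition.
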